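\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}{\bf Lemma}[section]
\newtheorem{exam}{\bf Example}[section]
\newtheorem{rem}{\bf Remark}
\newenvironment{proof}{{\noindent\it Proof}\quad}{\hfill $\square$\par}
\numberwithin{equation}{section}
\newcommand{\T}{{\mathrm T}}

\title{A Short Error Analysis of Randomized Core Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the solution and residual bounds of Zhang and Wei for the randomized core reduction of the total least squares (TLS) problem $Ax\approx b$. The solution bound follows from the triangle inequality, with no perturbation theory. It holds for every sample and every comparison vector, with smaller constants. The same inequality settles their companion bound for the exact TLS solution. Small examples show which hypotheses are needed.
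\end{abstract}

\section{Introduction}\label{sec_int}

Let a discrete ill-posed problem be given in the form
\begin{equation*}
Ax\approx b,\qquad A\in\mathbb{R}^{m\times n},\quad m\geq n,
\end{equation*}
where $A$ has singular values $\sigma_1\geq\cdots\geq\sigma_n>0$. When $\sigma_n>\sigma_{n+1}([A,~b])$, its TLS solution is \cite{GV,VV}
\begin{equation}\label{xstar}
x_*=M^{-1}A^\T b,\qquad M=A^\T A-\sigma_{n+1}^2([A,~b])I_n .
\end{equation}
The truncated TLS method \cite{FGHO} regularizes the problem. It replaces $[A,~b]$ by the sum $[\tilde A,~\tilde b]$ of the leading terms of its singular value decomposition (SVD). We keep $k+1$ terms and write
\begin{equation}\label{xtilde}
\tilde x=\tilde A^\dag b,\qquad \tilde r=b-\tilde A\tilde x .
\end{equation}

Paige and Strako\v{s} \cite{PS} showed that a TLS problem reduces to a core problem of minimal size. Randomized low-rank approximation is surveyed by Halko \emph{et al.} \cite{HMT}, and its subspace iteration form is analyzed by Gu \cite{Gu}, Liberty \cite{Liberty} and Saibaba \cite{Saibaba}. Xie \emph{et al.} \cite{XWX} applied randomization to the truncated TLS. Zhang and Wei \cite{ZW} built an approximate core problem from a randomized SVD of $A$. Their main result \cite[Theorem 3.2]{ZW} bounds the distance from the resulting solution $\hat x$ to $\tilde x$, and also the residual of $\hat x$. Its proof expands $\hat x-\tilde x$ by Wedin's formula for a difference of pseudoinverses \cite{Wedin}, and estimates three terms with the help of Gu's theorem. We know of no other proof.

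We show that no expansion is needed. The vector $\hat x$ is by itself smaller than the first term of their bound, and the coefficient of $\|\tilde x\|$ in the second term is at least one. Hence $\|\hat x-\tilde x\|\leq\|\hat x\|+\|\tilde x\|$ is enough. This observation, Lemma~\ref{lem_key}, is the new step. For the residual we keep the splitting used in \cite{ZW}, and we give short proofs of the two known facts behind it. Beyond elementary linear algebra we quote only the standard tail bounds for a Gaussian matrix, and these are used only for the residual.

The same step applies to the comparison of $\hat x$ with $x_*$ in \cite[Theorem 3.1]{ZW}, which is derived there only to first order. We prove that inequality exactly under the conditioning relation asserted at the start of \cite[Section 3]{ZW}, and we show that it can fail without that relation.

Section~\ref{sec_rand} describes the method, and Section~\ref{sec_err} proves the bounds. Section~\ref{sec_ex} contains the examples, and Section~\ref{sec_con} is a summary.

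We write $\|\cdot\|$ for the 2-norm, and $\mathcal R(B)$, $B^\dag$ and $\sigma_j(B)$ for the range, the Moore--Penrose inverse and the $j$-th largest singular value of $B$. A singular value is zero if its index exceeds a dimension of $B$. A Gaussian matrix has independent $N(0,1)$ entries.

\section{Randomized Algorithm}\label{sec_rand}

Fix a target rank $k\geq1$ and an oversampling parameter $s\geq1$, with $r=k+s\leq n$. The method replaces $A$ by
\begin{equation*}
A_r=QQ^\T A,\qquad Q\in\mathbb R^{m\times r},\quad Q^\T Q=I_r .
\end{equation*}
In \emph{Gaussian subspace iteration}, $Q$ spans the range of $(AA^\T)^qA\Omega$, where $q\geq0$ is an integer and $\Omega$ is an $n\times r$ Gaussian matrix. For an integer $0\leq p\leq s$ and $0<\Delta<1$, the constants of \cite{Gu,ZW} are
\begin{equation*}
\mathcal C_\Delta=\frac{e\sqrt r}{p+1}\left(\frac2\Delta\right)^{\frac1{p+1}}
\left(\sqrt{n-r+p}+\sqrt r+\sqrt{2\log\frac2\Delta}\right),\qquad
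\epsilon=\mathcal C_\Delta\left(\frac{\sigma_{r-p+1}}{\sigma_k}\right)^{2q}.
\end{equation*}
The form of $\mathcal C_\Delta$ comes from two standard estimates.

\begin{lem}\emph{(\cite[Theorem II.13]{DS}; \cite{CD}, \cite[Proposition A.3]{HMT})}\label{lem_gauss}
Let $G$ be an $h\times r$ Gaussian matrix and let $t>0$. Then
\begin{equation*}
\mathbb P\left\{\|G\|>\sqrt h+\sqrt r+t\right\}\leq e^{-t^2/2}.
\end{equation*}
If $h=r-p\leq r$, then $G$ has rank $h$ almost surely, and
\begin{equation*}
\mathbb P\left\{\|G^\dag\|>\frac{e\sqrt r}{p+1}\,t\right\}\leq t^{-(p+1)}.
\end{equation*}
\end{lem}

The second estimate is stated in \cite{HMT} for $h\geq2$. For $h=1$ the event is $e^2t^2\|G\|^2<r$. By Markov's inequality its probability is at most $e^{r/2}\,\mathbb E\exp(-e^2t^2\|G\|^2/2)=e^{r/2}(1+e^2t^2)^{-r/2}\leq t^{-r}$, as required.

The next bound is quoted in \cite{ZW} from \cite[Theorem 5.8]{Gu}, with $k\epsilon^2$ in place of $\epsilon^2$. For $p=s$, a version without the factor $k$ is in \cite[Theorem 8]{Saibaba}. We prove it by Liberty's argument \cite{Liberty}, applied to Gu's partition of $\Omega$.

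\begin{lem}\label{lem_range}
With probability at least $1-\Delta$, Gaussian subspace iteration gives
$\|A-A_r\|\leq\sqrt{1+\epsilon^2}\,\sigma_{k+1}$.
\end{lem}

\begin{proof}
If $r=n$, then $A_r=A$ almost surely, so let $r<n$. Take a thin SVD $A=U\Sigma V^\T$. Split the Gaussian matrix $V^\T\Omega$ into its first $r-p$ rows $\Omega_1$ and the remaining rows $\Omega_2$. By Lemma~\ref{lem_gauss}, with probability at least $1-\Delta$, the matrix $\Omega_1$ has full row rank and $\|\Omega_1^\dag\|\|\Omega_2\|\leq\mathcal C_\Delta$.

Choose a unit vector $u\perp\mathcal R(Q)$ with $\|A-A_r\|=\|A^\T u\|$, and put $w=\Sigma U^\T u$. Split $w$ into $w_1\in\mathbb R^k$ and $w_2$, so that $\|w_2\|\leq\sigma_{k+1}$. Split $\Sigma^{2q}w$ into $f\in\mathbb R^{r-p}$ and $g$. The condition $u\perp\mathcal R(Q)$ reads $\Omega_1^\T f+\Omega_2^\T g=0$. Since $r-p\geq k$, it follows that
\begin{equation*}
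\sigma_k^{2q}\|w_1\|\leq\|f\|\leq\mathcal C_\Delta\|g\|\leq\mathcal C_\Delta\,\sigma_{r-p+1}^{2q}\|w_2\| .
\end{equation*}
Thus $\|A-A_r\|^2=\|w_1\|^2+\|w_2\|^2\leq(1+\epsilon^2)\sigma_{k+1}^2$.
\end{proof}

\subsection{Randomized Core Reduction}

Put
\begin{equation*}
\alpha=\sigma_r(A_r),\qquad \mu=\sigma_{r+1}([A_r,~b]),\qquad \delta=\alpha^2-\mu^2 .
\end{equation*}
The output $\hat x$ of the randomized core reduction is the minimum norm solution of
\begin{equation}\label{normal}
(A_r^\T A_r-\mu^2I_n)x=A_r^\T b .
\end{equation}
From now on we assume $\delta>0$. This condition and $s\geq1$ are both implicit in \cite[Theorem 3.2]{ZW}. The number $\delta$ is the denominator of the bound, and oversampling supplies the inequality $\mu\leq\sigma_{k+1}$ used in its proof; see also Example~\ref{ex_s}.

Let $A_r=U_1\Sigma_1V_1^\T$ be an SVD with $\Sigma_1$ of order $r$. The following TLS identities are classical \cite{GV,VV}.

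\begin{lem}\label{lem_core}
We have $\hat x=V_1y$ with $y=(\Sigma_1^2-\mu^2I_r)^{-1}\Sigma_1U_1^\T b$, and
\begin{equation*}
\|b-A_r\hat x\|=\mu\sqrt{1+\|\hat x\|^2}.
\end{equation*}
\end{lem}

\begin{proof}
The vector $V_1y$ solves \eqref{normal}, and every solution satisfies $V_1^\T x=y$. So $V_1y$ has minimum norm.

Let $C=[U_1\Sigma_1,~b]$. Since $CC^\T=[A_r,~b][A_r,~b]^\T$, the number $\mu^2$ is an eigenvalue of $C^\T C$. For a corresponding eigenvector $[v^\T,~\gamma]^\T$, the first $r$ equations say that $v=-\gamma y$. Hence $[y^\T,~-1]^\T$ is such an eigenvector, and $\|U_1\Sigma_1y-b\|^2=\mu^2(1+\|y\|^2)$.
\end{proof}

\section{Error Analysis}\label{sec_err}

Since $A^\T A-A_r^\T A_r=A^\T(I_m-QQ^\T)A$ is positive semidefinite and $r\geq k+1$, we have
\begin{equation}\label{chain}
\mu<\alpha\leq\sigma_r\leq\sigma_{k+1}\leq\|A\| .
\end{equation}
All the solution bounds come from the next lemma. It holds however $Q$ is chosen, so it also covers the adaptive choice in \cite[Algorithm 1]{ZW}.

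\begin{lem}\label{lem_key}
For every $z\in\mathbb R^n$,
\begin{equation*}
\|\hat x-z\|\leq\frac{\sigma_{k+1}}{\delta}\bigl(\|b\|+\|A\|\,\|z\|\bigr).
\end{equation*}
\end{lem}

\begin{proof}
The function $t/(t^2-\mu^2)$ decreases for $t>\mu$, and the smallest diagonal entry of $\Sigma_1$ is $\alpha$. So the formula for $\hat x$ gives $\|\hat x\|\leq\alpha\|b\|/\delta$. Also $1\leq\alpha^2/\delta$. Therefore
\begin{equation*}
\|\hat x-z\|\leq\|\hat x\|+\|z\|\leq\frac\alpha\delta\bigl(\|b\|+\alpha\|z\|\bigr),
\end{equation*}
and \eqref{chain} finishes the proof.
\end{proof}

\medskip
We first compare $\hat x$ with the exact TLS solution.

\begin{thm}\label{thm_exact}
Suppose that $\sigma_n>\sigma_{n+1}([A,~b])$, and let $x_*$ and $M$ be given by \eqref{xstar}. Then
\begin{equation}\label{bd_exact}
\|\hat x-x_*\|\leq\|M^{-1}\|\left[\bigl(\|b\|+2\|A\|\xi\bigr)\sqrt{1+k\epsilon^2}+2\sigma_{k+s}\,\xi\right]\sigma_{k+1}
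\end{equation}
holds with $\xi=\|\hat x\|$. It also holds with $\xi=\|x_*\|$, provided that
\begin{equation}\label{cond}
1/\delta\leq\|M^{-1}\| .
\end{equation}
\end{thm}

\begin{proof}
It is enough to show that $\|\hat x-x_*\|\leq\|M^{-1}\|\sigma_{k+1}(\|b\|+\|A\|\xi)$. For $\xi=\|x_*\|$, use \eqref{cond} and Lemma~\ref{lem_key} with $z=x_*$. For $\xi=\|\hat x\|$, apply the lemma with $z=\hat x$ to the unreduced problem $A_n=A$. Its solution is $x_*$, and its value of $\delta$ is $1/\|M^{-1}\|$.
\end{proof}

\begin{rem}
After division by $\|x_*\|$, the case $\xi=\|x_*\|$ is the inequality of \cite[Theorem 3.1]{ZW}. The relation \eqref{cond} says that the reduction does not worsen the conditioning. It is asserted in \cite{ZW} just before that theorem, but it is not automatic. Example~\ref{ex_cond} shows that it cannot be dropped.
\end{rem}

We now come to the main result, which is \cite[Theorem 3.2]{ZW}.

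\begin{thm}\label{thm_main}
Let $\tilde x$ and $\tilde r$ be given by \eqref{xtilde}, and put $c_1=1+\sqrt{1+k\epsilon^2}$ and $c_2=2c_1+1$. If $\tilde x\neq0$, then
\begin{equation}\label{bd_sol}
\frac{\|\hat x-\tilde x\|}{\|\tilde x\|}\leq\frac{\sigma_{k+1}}{\delta}
\left[c_1\frac{\|b\|}{\|\tilde x\|}+c_2\|A\|\left(1+\frac{\|A\|\,\|\tilde r\|/\|\tilde x\|}{\delta}\right)\right].
\end{equation}
Whenever $\|A-A_r\|\leq\sqrt{1+k\epsilon^2}\,\sigma_{k+1}$, we also have
\begin{equation}\label{bd_res}
\|b-A\hat x\|\leq c_1\sigma_{k+1}\sqrt{1+\|\hat x\|^2}.
\end{equation}
For Gaussian subspace iteration, this condition holds with probability at least $1-\Delta$.
\end{thm}

\begin{proof}
Since $c_1,c_2\geq1$, Lemma~\ref{lem_key} with $z=\tilde x$ gives \eqref{bd_sol}. By Lemma~\ref{lem_core},
\begin{equation*}
\|b-A\hat x\|\leq\|b-A_r\hat x\|+\|A-A_r\|\,\|\hat x\|\leq\bigl(\mu+\|A-A_r\|\bigr)\sqrt{1+\|\hat x\|^2}.
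\end{equation*}
This gives \eqref{bd_res}, because $\mu\leq\sigma_{k+1}$ by \eqref{chain}. The probability statement follows from Lemma~\ref{lem_range}, as $k\geq1$.
\end{proof}

\begin{rem}
The proof gives \eqref{bd_sol} with $c_1=c_2=1$, without the term in $\tilde r$, and with no failure probability. It also explains why the bound is pessimistic, as Zhang and Wei noted. Since $\delta\leq\sigma_{k+1}\|A\|$, the right-hand side of \eqref{bd_sol} is always at least $c_2\geq5$. So \eqref{bd_sol} never certifies a small relative error, and Example~\ref{ex_far} shows that this error need not be small.
\end{rem}

\section{Examples}\label{sec_ex}

These examples are not used in the proofs. In each of them, $A$ is a diagonal matrix $D$ with one zero row appended, and $e_j$ is the $j$-th coordinate vector.

\begin{exam}\label{ex_cond}\rm
\emph{Without \eqref{cond}, the bound \eqref{bd_exact} can fail for $\xi=\|x_*\|$.}
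Take $D={\rm diag}(3,2,1)$, $b=[0,\tau,3,0]^\T$, $\tau=0.01$ and $k=s=1$. The system is consistent, with $x_*=[0,\tau/2,3]^\T$ and $\|M^{-1}\|=1$. Let $q\to\infty$. Then $\epsilon\to0$, so the right-hand side of \eqref{bd_exact} tends to $2\|b\|+20\|x_*\|<67$.

Almost surely, $\mathcal R(Q)$ tends to the span of $e_1$ and $e_2$. In the limit, $\mu^2\in(0,4)$ is the smaller root of $(4-\mu^2)(9+\tau^2-\mu^2)=4\tau^2$. The limiting matrix in \eqref{normal} is therefore nonsingular, and the second entry of $\hat x$ tends to
\begin{equation*}
\frac{2\tau}{4-\mu^2}=\frac{9+\tau^2-\mu^2}{2\tau}>250 .
\end{equation*}
Thus $\|\hat x-x_*\|>249$ with probability tending to one.
\end{exam}

\begin{exam}\label{ex_s}\rm
\emph{Theorem~\ref{thm_main} is false for $s=0$.}
Take $D={\rm diag}(2,\tau)$, $b=[1,0,1]^\T$ and $r=k=1$, and let $\tau\to0^+$. Almost surely $\mathcal R(Q)$ tends to the span of $e_1$, so $\alpha\to2$ and $\mu^2\to3-\sqrt5$. Hence $\hat x$ stays bounded, and the right-hand side of \eqref{bd_res} tends to zero. But the last entry of $b-A\hat x$ is $1$.
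\end{exam}

\begin{exam}\label{ex_far}\rm
\emph{A small $\sigma_{k+1}$ does not make $\hat x$ close to $\tilde x$.}
Take $D={\rm diag}(1,2\tau,\tau)$, $b=[1,0,\tau,0]^\T$, $k=1$ and $s=2$. Then $A_r=A$ almost surely, and $\hat x=[1,0,1]^\T$. The second row of $[A,~b]$ is orthogonal to the others and has norm $2\tau$, while $\sigma_3([A,~b])\leq\sqrt2\,\tau$. For small $\tau>0$, the two leading left singular vectors are therefore $e_2$ and a vector $u$ that tends to $e_1$ as $\tau\to0^+$. So $\tilde x$ is the minimum norm solution of $x_2=0$ and $u^\T Ax=u^\T b$, and it tends to $[1,0,0]^\T$. The relative error tends to $1$, although $\sigma_{k+1}=2\tau\to0$.
\end{exam}

\section{Conclusion}\label{sec_con}

The solution bound of Zhang and Wei follows from $\|\hat x\|\leq\alpha\|b\|/\delta$ and the triangle inequality. It needs no perturbation theory, no property of the truncated TLS solution and no randomness. The quality of the randomized approximation matters only for the residual. A bound that certifies a small relative error would require more than the smallness of $\sigma_{k+1}$.

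\end{document}
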